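# Logarithmic Mixing of Clipped Data Augmentation for High-Dimensional Gaussian Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is the standard Markov chain for Bayesian analysis of incomplete multivariate normal data, but its convergence theory has been confined to monotone patterns or to a fixed number of variables. This paper bounds its mixing time when the $p(p+1)/2$ covariance parameters far outnumber the $N$ records. The model has mean zero and an inverse Wishart prior concentrated on well-conditioned matrices. The main bounds are averaged over data from this model, and the eigenvalues of each covariance draw are clipped during burn-in. If the data are missing completely at random and each pair of variables is observed in a fixed fraction of the records, then $O(\log N)$ sweeps from any start approximate the posterior in total variation, once $N$ exceeds a multiple of $p\log p$. No complete record is needed. Under any ignorable mechanism with sufficiently small missing rates, $N$ of order $p$ suffices, and the sweeps can be replaced by mini-batches of any size. Neither log-concavity nor asymptotic normality of the posterior is used.

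## 1. Introduction

The data augmentation algorithm of Tanner & Wong (1987) alternates between imputing missing values and drawing the parameter from its complete-data posterior. Its multivariate normal version is a standard tool for multiple imputation (Schafer, 1997). Song et al. (2020) asked how Bayesian analysis with missing data should be carried out at large scale. They proposed a stochastic gradient sampler that imputes a fixed number of records per iteration and needs no bound on the likelihood. Their theory assumes a strongly log-concave posterior and a mini-batch larger than the dimension of the parameter. For $p$ normal variables with unknown covariance, that dimension is $p(p+1)/2$, and the likelihood can have several modes (Murray, 1977).

Other work related to this model falls into four groups.

- Large-sample analyses relate the convergence rate to the fraction of missing information, or bound the mixing time through a Bernstein–von Mises theorem (Liu et al., 1994; Sahu & Roberts, 1999; Ascolani & Zanella, 2024). The quantitative conclusions concern a parameter of fixed dimension.
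- Drift conditions give geometric ergodicity for monotone patterns (Li et al., 2024).
- High-dimensional bounds for Gibbs samplers are available for log-concave targets, such as the probit posterior (Qin & Hobert, 2019; Ascolani et al., 2024).
- Recent results treat point estimation (Bhattacharyya et al., 2025), posterior contraction (Chérief-Abdellatif & Näf, 2026), and chained imputation at the population level (arXiv:2612.49031). They do not bound the time needed to sample a posterior.

Normal approximation cannot fill the gap. Even a complete-data Wishart posterior approaches its normal approximation in total variation only when $N\gg p^3$ (Bubeck et al., 2016). To our knowledge, no sampler had been proved to run in polynomial time for general non-monotone patterns when $N\ll p^2$.

This paper shows that $O(\log N)$ passes through the data suffice when $N$ is nearly linear in $p$. We assume a known mean and a conjugate prior that puts nearly all its mass on well-conditioned matrices. We average over data generated from that model, and clip the eigenvalues of the covariance draws during burn-in.

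Theorem 1 covers data missing completely at random, at any missing rate, provided that each pair of variables is observed in a fixed fraction of the records. It also shows that the fraction of missing information still bounds the rate of convergence. Theorem 2 covers every ignorable mechanism with small missing rates and allows mini-batches of any size. Theorem 3 shows, in both settings, that after burn-in the exact unclipped mini-batch chain decorrelates in a bounded number of passes, up to a small remainder.

## 2. A Brief Review of Data Augmentation

Let $X$ be an $N\times p$ matrix with rows $x_1,\ldots,x_N$. In row $i$, the coordinates in $O_i$ are observed and those in its complement $M_i$ are missing. The data $\mathcal D$ consist of the pattern $(O_1,\ldots,O_N)$ and the observed entries. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $V_O$ for a principal submatrix. The following conditions will be used.

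**(A.1)** The prior is $\Sigma^{-1}\sim{\rm Wishart}(\nu,\Psi^{-1})$, where $\Psi$ is positive definite and $\nu$ is an integer with $p\le\nu\le N$. Given $\Sigma$, the rows of $X$ are independent $N(0,\Sigma)$.

**(A.2)** The pattern is fixed, or is independent of $(\Sigma,X)$ and conditioned upon. For some $q\in(0,1]$, every variable and every pair of variables is observed in at least $qN$ rows.

**(A.3)** The mechanism is ignorable (Rubin, 1976): the probability of a pattern given $(\Sigma,X)$ depends only on that pattern and on the entries it reveals.

Let $\pi$ denote the posterior of $(\Sigma,X)$ given $\mathcal D$, and also its marginals. Put

$$m=N+\nu,\qquad S(X)=(\Psi+X^TX)/m .$$

Given the complete data, $\Sigma$ is distributed as

$$S(X)^{1/2}\,W^{-1}S(X)^{1/2},\qquad W\sim{\rm Wishart}(m,I/m). \tag{1}$$

Given $\Sigma$ and $\mathcal D$, the missing parts of the rows are independent normal vectors. Data augmentation alternates these two draws. For fixed $p$, its classical large-sample rate is the largest fraction of missing information (Dempster et al., 1977; Liu et al., 1994). At a covariance matrix $V$ this fraction is

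$$f(V)=1-\min_{\Delta=\Delta^T\neq0}\frac{N^{-1}\sum_{i=1}^N\|V_{O_i}^{-1/2}\Delta_{O_i}V_{O_i}^{-1/2}\|_F^2}{\|V^{-1/2}\Delta V^{-1/2}\|_F^2}.$$

## 3. A Clipped Data Augmentation Algorithm

We compare a chain started at an arbitrary point with a stationary chain, and require regularity of the stationary chain only. That regularity comes from an elementary identity.

**Lemma 1.** *Assume (A.1) and either (A.2) or (A.3). If $(V,\tilde X)$ is drawn from $\pi$, then $(V,\tilde X,\mathcal D)$ has the same distribution as $(\Sigma,X,\mathcal D)$.*

Indeed, both triples have the same law of $\mathcal D$ and the same conditional law given $\mathcal D$. This is often called the Nishimori identity; Kumar et al. (2025) use the same principle for spike-and-slab posteriors. Here it says that the rows of a table completed by the stationary chain are exactly independent $N(0,V)$ vectors given $V$.

For $\kappa\ge1$, let $\Theta(\kappa)$ be the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. Let $\omega_\kappa$ be the prior probability that $\Sigma\notin\Theta(\kappa)$. The map ${\rm clip}$ moves each eigenvalue of a symmetric matrix to the nearest point of $[1/(2\kappa),2\kappa]$. Such constraints are familiar from EM algorithms (Ingrassia, 2004).

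**Algorithm 1** (Clipped data augmentation with mini-batches). Choose $\Sigma^{(0)}\in\Theta(2\kappa)$ and a batch size $n\le N$. For $t=1,2,\ldots$:

(i) (Subsampling) Draw a set $B_t$ of $n$ rows uniformly without replacement. At $t=1$, take all rows.

(ii) (Imputing) Redraw the missing entries of the rows in $B_t$ from their conditional distribution under $\Sigma^{(t-1)}$. Keep the other rows, and call the result $X^{(t)}$.

(iii) (Updating $\Sigma$) Draw a matrix from (1) with $X=X^{(t)}$, and clip it to obtain $\Sigma^{(t)}$.

Without clipping, the case $n=N$ is the algorithm of Tanner & Wong. The case $n<N$ is an exact sampling analogue of incremental EM (Neal & Hinton, 1998). Each iteration after the first costs $O(np^3)$ operations, because $S(X^{(t)})$ can be updated from the rows in $B_t$.

We measure convergence from the worst start, which may depend on the data:

$$d_t=\sup_{\Sigma^{(0)}\in\Theta(2\kappa)}d_{\rm TV}\{{\rm law}(\Sigma^{(t)}\mid\mathcal D),\ \pi\}.$$

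Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$.

### 3.1. Data Missing Completely at Random

**Theorem 1.** *Assume (A.1) and (A.2), and let $n=N$. There are $K,b>0$, depending only on $\kappa$ and $q$, such that the following holds when $N\ge Kp\log(2p)$. Put $\omega=\omega_\kappa+e^{-bN}$, and let $E$ average over data generated under (A.1).*

*(i) For all $t\ge1$,*

$$E(d_t)\le CN^2e^{-cqt}+Ct\omega .$$

*(ii) Let $f=\sup_{V\in\Theta(\kappa)}f(V)$ and $\eta\in(0,1)$. If $K$ and $b$ may also depend on $\eta$, then for all $t\ge1$,*

$$E(d_t)\le N^K(f+\eta)^t+Ct\omega .$$

By part (i), a burn-in of order $q^{-1}\log N$ is enough whenever $\omega_\kappa$ is negligible. In the example of § 4, $\omega_\kappa$ is exponentially small in $p$. Part (ii) carries the classical rate, as an upper bound, into a regime where the normal approximation behind it is unavailable.

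The main step of the proof is that the difference between two coupled chains follows the population EM iteration, with the state of the stationary chain in the role of the true parameter. The error is small relative to the difference itself, so the chains keep approaching each other far below the statistical error. Population-to-sample analyses of EM, such as that of Balakrishnan et al. (2017), allow an additive error and stop at the statistical error.

The relative bound must hold uniformly over a set of dimension $p(p+1)/2$, using only about $p\log p$ rows. Two facts make this possible. A matrix of squared Frobenius norm $r$ is close in operator norm to one of rank $O(r)$, so the relevant entropy is $O(rp)$. Deviations at that scale have probability $\exp(-\text{const}\times rN)$.

When $N$ exceeds the number of parameters by a logarithmic factor, averaging over the prior is unnecessary.

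**Corollary 1.** *Assume (A.2), and let $n=N$, $\kappa\ge2$, $\Psi=\nu I$ and $p\le\nu\le3p$. Let the rows be generated from any fixed $\Sigma_0\in\Theta(\kappa/2)$. There are $K,b>0$, depending only on $\kappa$ and $q$, such that $N\ge Kp^2\log(2N)$ implies*

$$E_{\Sigma_0}(d_t)\le CN^2e^{-cqt}+Cte^{-bN}\qquad(t\ge1).$$

### 3.2. Data Missing at Random

The next result allows the pattern to depend on the observed values in an arbitrary and unknown way.

**Theorem 2.** *Assume (A.1) and (A.3). There are $\varepsilon,K,b>0$, depending only on $\kappa$, such that if $N\ge Kp$, then for every batch size $n$ and all $t\ge1$,*

$$E(d_t)\le CN\exp\{-nt/(4N)\}+Ct\omega ,$$

*where $E$ averages over data generated under (A.1) and (A.3), and*

$$\omega=\omega_\kappa+e^{-bN}+{\rm pr}(\text{some variable is missing in more than }\varepsilon N\text{ rows}).$$

When $\omega$ is negligible, $O(N\log N)$ row imputations therefore suffice, even with $n=1$.

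### 3.3. The Exact Chain after Burn-in

After burn-in, one full imputation from $\Sigma^{(t)}$ gives a state within $d_t$ of the joint posterior. Clipping can then be switched off. The unclipped iterations preserve $\pi$ exactly for every $n$, so the error never increases afterwards. Let $P_n$ be their transition operator on completed tables.

**Theorem 3.** *Assume the conditions of Theorem 1(i) and put $a=cq$, or those of Theorem 2 and put $a=1/4$. Take $\omega$ from the same theorem. There is a function $\zeta$ of the data, with $E(\zeta)\le CN^2\omega^{1/2}$, such that*

$${\rm var}_\pi(P_n^kg)\le\exp\{-akn/(4N)\}\,{\rm var}_\pi(g)+\zeta$$

*for every batch size $n$, every $k\ge0$ and every function $g$ of the completed table with $|g|\le1$.*

Up to the remainder $\zeta$, the chain relaxes in $O(1/a)$ passes, whatever the values of $N$, $p$ and $n$. It has the two features sought by Song et al. (2020), a fixed amount of data per iteration and no likelihood bound, and it has no discretization bias.

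## 4. An Illustrative Example

Take $\nu=2p$ and $\Psi=\nu I$. For large $p$, the eigenvalues of $\Sigma^{-1}$ fill the interval with endpoints $(1\pm2^{-1/2})^2$, so a typical $\Sigma$ has condition number about 34. Fact (F1) of the Appendix, with $u=0.09$, gives $\omega_{25}\le2e^{-p/125}$.

Delete each entry independently with probability $1/2$. By Chernoff's inequality, (A.2) holds with $q=1/8$ except with probability $p^2e^{-N/32}$. Let $N=\lceil Kp\log(2p)\rceil$, and let $p$ grow. With probability at least $1-N2^{-p}$, no record is complete. The number of parameters per record diverges, so no mini-batch can be as large as the parameter dimension.

Nevertheless, Theorem 1 shows that $O(\log p)$ sweeps from $\Sigma^{(0)}=I$ give an expected total variation error below $1/p$ for large $p$. By Theorem 3, the exact chain that subsequently imputes one row at a time relaxes in $O(N)$ iterations, with a remainder exponentially small in $p$.

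Theorem 1 also covers structured designs. If the variables form three blocks and each third of the records omits a different block, then (A.2) holds with $q=1/3$.

## 5. Discussion

For the mean-zero normal model with a well-conditioned conjugate prior, and under the conditions of Theorem 1 or 2, a posterior draw costs only logarithmically many passes through typical incomplete data. The required sample size is within a logarithmic factor of the order $p$ needed to estimate a general covariance matrix in operator norm from complete data.

Several restrictions remain. For $N$ below order $p^2\log N$, the guarantees are averages over the prior. The constants are not optimized, and the missing rate allowed in Theorem 2 is small. At large missing rates, our burn-in uses full sweeps. We have not shown that clipping can be omitted from a cold start, and we do not treat unknown means or priors that select variables.

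Mini-batches lower the cost of an iteration here, but not the number of passes. This is consistent with the limits on subsampling described by Johndrow et al. (2020). Unlike a stochastic gradient sampler, Algorithm 1 must also store the imputed values.

## Appendix

### A.1. Standard facts

**(F1)** If $W\sim{\rm Wishart}(m,I/m)$, the eigenvalues of $W^{1/2}$ lie within $(p/m)^{1/2}+u$ of 1 with probability at least $1-2e^{-mu^2/2}$ (Davidson & Szarek, 2001). Also, a $k\times p$ matrix with independent centred normal rows of covariance at most $\kappa I$ has norm at most $C(k^{1/2}+p^{1/2}+u)$ with probability at least $1-2e^{-u^2}$. The latter follows from a union bound over $1/4$-nets of the two unit spheres.

**(F2)** An $\ell$-Lipschitz function of a standard normal vector exceeds its mean by $u$ with probability at most $\exp\{-u^2/(2\ell^2)\}$. A quadratic form in that vector with matrix $A$ deviates from its mean by $u$ with probability at most $2\exp\{-c\min(u^2/\|A\|_F^2,u/\|A\|)\}$ (Rudelson & Vershynin, 2013).

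**(F3)** Let $Z_1,\ldots,Z_m$ be independent centred symmetric $d\times d$ matrices with $E(Z_i^l)\preceq(l!/2)R^{l-1}I$ for all $l\ge2$. Then

$${\rm pr}\{\lambda_{\max}(\textstyle\sum_i Z_i)\ge u\}\le d\exp[-u^2/\{2R(m+u)\}]$$

(Tropp, 2012, Theorem 6.2).

**(F4)** An $\ell$-Lipschitz real function, applied to the eigenvalues of symmetric matrices, is $\ell$-Lipschitz in Frobenius norm. Apply this to the symmetric block matrix with off-diagonal blocks $Y$ and $Y^T$. It follows that $Y\mapsto(Y^TY)^{1/2}$ and $Y\mapsto{\rm clip}(Y^TY)$ are $C$-Lipschitz in Frobenius norm on all rectangular matrices. On symmetric matrices with eigenvalues in $[c,C]$, the inverse and the square root are $C$-Lipschitz in both norms. Finally, ${\rm clip}$ is the Frobenius projection onto the convex set $\Theta(2\kappa)$.

### A.2. The coupling

**Lemma 2.** *For positive definite $U,V$ and each row $i$, there is a matrix $J_i$ with the following property. If $x$ is an imputation of row $i$ under $V$, then $x+J_ix$ is an imputation under $U$.*

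*If $V\in\Theta(\kappa)$ and $U\in\Theta(2\kappa)$, then*

$$J_i=F_iD+F_i'DR_i,\qquad D=U^{-1}-V^{-1}. \tag{2}$$

*Here $R_ix$ is $x$ minus its conditional mean given $x_{O_i}$ under $V$. The matrices $F_i,F_i'$ vanish outside $M_i\times M_i$ and are $C$-Lipschitz functions of $D$ in operator norm. The norms of $F_i$, $F_i'$, $R_i$, $I+J_i$ and $(I+J_i)^{-1}$ are at most $C$, and $\|J_i\|_F\le C\|U-V\|_F$.*

*Proof.* Write $\Omega=V^{-1}$, $\Omega'=U^{-1}$, $M=M_i$ and $O=O_i$. Given $x_O$, imputation under $V$ is characterized by $(\Omega x)_M\sim N(0,\Omega_M)$. Put

$$T=\Omega_M^{1/2}\big(\Omega_M^{-1/2}\Omega_M'\Omega_M^{-1/2}\big)^{1/2}\Omega_M^{-1/2},$$

so that $T\Omega_MT^T=\Omega_M'$ and $T^2=\Omega_M'\Omega_M^{-1}$. Define $x'=x+J_ix$ by

$$x'_O=x_O,\qquad(\Omega'x')_M=T(\Omega x)_M .$$

Then $x'$ has the required law. For $U,V$ as stated, these equations determine each of $x,x'$ from the other by a map of norm at most $C$.

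The vector $e=R_ix$ is supported on $M$, with $e_M=\Omega_M^{-1}(\Omega x)_M$. Since $T-I=(I+T)^{-1}D_M\Omega_M^{-1}$,

$$\Omega_M'(x'-x)_M=(T-I)(\Omega x)_M-(Dx)_M=(I+T)^{-1}(De)_M-(Dx)_M .$$

This is (2), with blocks $-(\Omega_M')^{-1}$ and $(\Omega_M')^{-1}(I+T)^{-1}$ for $F_i$ and $F_i'$. The remaining bounds follow from (F4). ∎

Given $\mathcal D$, construct an unclipped reference chain. Draw $V_0$ from $\pi$. At iteration $t$, draw an imputation $\tilde X_t$ of every row under $V_{t-1}$, and independently draw $B_t$ and $W_t$. Let $X_t$ equal $\tilde X_t$ on $B_t$ and $X_{t-1}$ elsewhere. Obtain $V_t$ from (1) using $X_t$ and $W_t$. These are Gibbs updates, so both $(V_{t-1},\tilde X_t)$ and $(V_t,X_t)$ have law $\pi$.

For any $U_0\in\Theta(2\kappa)$, run a second chain $(X_t',U_t)$ with the same $B_t$ and $W_t$. It imputes the rows in $B_t$ by applying Lemma 2, with $(U,V)=(U_{t-1},V_{t-1})$, to the rows of $\tilde X_t$. It also clips its covariance draws. This chain is a copy of Algorithm 1.

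The next lemma converts closeness of the two chains into total variation, as in the one-shot coupling of Roberts & Rosenthal (2002).

**Lemma 3.** *Let $\mathcal E$ be an event, determined before $W_t$ is drawn, on which $S(X_t)\in\Theta(2\kappa)$. Then*

$$d_{\rm TV}\{{\rm law}(U_t\mid\mathcal D),\pi\}\le CE(1_{\mathcal E}\|X_t'-X_t\|_F\mid\mathcal D)+{\rm pr}(\mathcal E^c\mid\mathcal D)+\pi\{\Sigma\notin\Theta(\kappa)\}. \tag{3}$$

*Proof.* Write $S=S(X_t)$, $S'=S(X_t')$ and $h=\|X_t'-X_t\|_F$. We claim that on $\mathcal E$ the two laws (1) are within $Ch$ in total variation. We may assume $h\le c$. As $\|X_t\|^2\le2\kappa m$, we have $\|S'-S\|_F\le Chm^{-1/2}$.

The two precision matrices are Gram matrices of $m$ independent normal vectors, with covariances $S^{-1}/m$ and $(S')^{-1}/m$. Their Kullback–Leibler divergence is therefore at most $Cm\|S'-S\|_F^2\le Ch^2$. Pinsker's inequality proves the claim. Clipping does not increase total variation, and it leaves $V_t$ unchanged when $V_t\in\Theta(\kappa)$. ∎

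### A.3. Proof of Theorem 1

Fix the pattern. Add indices $i=N+1,\ldots,m$ with $O_i=\{1,\ldots,p\}$ and $J_i=0$. Every pair of variables then lies in at least $qm$ of the sets $O_i$.

For $V\in\Theta(\kappa)$ and $U\in\Theta(2\kappa)$, put

$$\Delta=U-V,\qquad s=\|\Delta\|_F,\qquad G=\frac1m\sum_{i=1}^m(I+J_i)V(I+J_i)^T-V .$$

The matrix $V+G$ is the population EM update of $U$ when the true covariance is $V$. By Lemma 2,

$$\|G\|_F\le Cs,\qquad cI\preceq V+G\preceq CI . \tag{4}$$

For a table $X$, let $X'$ have rows $x_i+J_ix_i$. Call the pair $(V,X)$ *$\delta$-regular* if $V\in\Theta(\kappa)$, $\|S(X)-V\|\le\delta$, and

$$|\langle H,\ S(X')-S(X)-G\rangle|\le\delta s^2 \tag{5}$$

for every $U\in\Theta(2\kappa)$ and every symmetric $H$ with $\|H\|\le1$ and $\|H\|_F\le s$.

To verify (5), we first bound a supremum of quadratic forms, of the type studied by Krahmer et al. (2014).

**Lemma 4.** *Let $y_1,\ldots,y_m$ be independent centred normal vectors in $\mathbb R^k$ with covariances at most $I$. Let $Q_1,\ldots,Q_m$ be fixed symmetric matrices of norm at most 1. For a $k\times k$ matrix $\Gamma$, put*

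$$\Lambda(\Gamma,Q)=\frac1m\sum_i\{y_i^T\Gamma^TQ_i\Gamma y_i-E(y_i^T\Gamma^TQ_i\Gamma y_i)\}.$$

*If $\tau\in(0,1)$, $r\ge1$ and $m\ge C\tau^{-4}k\log(2k)$, then with probability at least $1-2\exp(-\tau^2mr/200)$,*

$$|\Lambda(\Gamma,Q)|\le\tau r\quad\text{whenever }\|\Gamma\|\le1\text{ and }\|\Gamma\|_F^2\le r .$$

*Proof.* Treat the positive and negative parts of the $Q_i$ separately, so assume $Q_i\succeq0$. Then $\Lambda(\Gamma,Q)$ is the quadratic form in ${\rm vec}(\Gamma)$ with matrix

$$Z=\frac1m\sum_i\{y_iy_i^T-E(y_iy_i^T)\}\otimes Q_i .$$

By symmetrization, $E\|Z\|\le2E\|m^{-1}\sum_i\sigma_iy_iy_i^T\otimes Q_i\|$, where the $\sigma_i$ are independent signs. If $\xi$ is standard normal in $\mathbb R^k$, then

$$\|E\{(y_iy_i^T)^l\}\|\le k^{-1}E|\xi|^{2l}=\prod_{j=1}^{l-1}(k+2j)\le(3k)^{l-1}(l-1)! .$$

Thus (F3), with $R=3k$ and $d=k^2$, gives $E\|Z\|\le C\{k\log(2k)/m\}^{1/2}\le\tau^2/100$.

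Let

$$a_\Gamma=\Big(\frac1m\sum_i|Q_i^{1/2}\Gamma y_i|^2\Big)^{1/2},\qquad\bar a_\Gamma=(Ea_\Gamma^2)^{1/2}\le r^{1/2},$$

and let $\Xi$ be the supremum of $|a_\Gamma-\bar a_\Gamma|$ over the stated class. Since $|a-\bar a|^2\le|a^2-\bar a^2|\le r\|Z\|$, we have $E(\Xi)\le\tau r^{1/2}/10$.

Because $\|\Gamma\|\le1$, the variable $\Xi$ is an $m^{-1/2}$-Lipschitz function of the underlying standard normal variables. By (F2), $\Xi\le\tau r^{1/2}/5$ except with probability $\exp(-\tau^2mr/200)$. On that event $|\Lambda|\le\Xi(\Xi+2r^{1/2})\le\tau r/2$. Adding the two parts proves the lemma. ∎

**Lemma 5.** *For $\delta\in(0,1)$ there are $K,b>0$, depending only on $\kappa$ and $\delta$, such that under (A.1), $N\ge Kp\log(2p)$ implies*

$${\rm pr}\{\Sigma\in\Theta(\kappa)\text{ and }(\Sigma,X)\text{ is not }\delta\text{-regular}\}\le e^{-bN}.$$

*Proof.* By (1), the eigenvalues of $\Sigma^{-1/2}S(X)\Sigma^{-1/2}$ are distributed as those of $W$. So (F1) controls $\|S(X)-\Sigma\|$.

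For (5), condition on $\Sigma=V\in\Theta(\kappa)$. The case $s=0$ is trivial. Put

$$y_i=(x_i,x_i,R_ix_i)\in\mathbb R^{3p},\qquad\Gamma={\rm diag}(H,D,D),$$

with $y_i=0$ for $i>N$. The $y_i$ are independent normal vectors with covariances at most $CI$, and they do not depend on $U$ or $H$. By (2), the inner product in (5) equals $\Lambda\{\Gamma,Q(D,H)\}$, where $Q_i(D,H)$ is the matrix of the quadratic form

$$(z_1,z_2,z_3)\mapsto2z_1^Tw+w^THw,\qquad w=F_iz_2+F_i'z_3 .$$

These matrices have norm at most $C$ and are $C$-Lipschitz in $(D,H)$ in operator norm.

Fix $\tau\in(0,1)$. For an integer $r\ge1$, let $\mathcal A_r$ be the set of pairs $(D,H)$ that arise with $\lceil s^2\rceil=r$. Both matrices have norm at most $C$ and squared Frobenius norm at most $Cr$. Removing their eigenvalues of modulus below $\tau/4$ leaves matrices of rank $\rho\le Cr/\tau^2$.

Such a matrix is a product of $p\times\rho$ and $\rho\times p$ factors of norm at most $C$. The volumetric bound, applied to these factors, shows that $\mathcal A_r$ has a $\tau$-net $\mathcal N_r\subset\mathcal A_r$ in operator norm with

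$$\log|\mathcal N_r|\le Crp\,\tau^{-2}\log(2/\tau).$$

After rescaling by constants, apply Lemma 4 at level $r$ to $Q(D_0,H_0)$ for every $(D_0,H_0)\in\mathcal N_r$, and also to $Q_i\equiv I$. For large $K$ and small $b$, the total failure probability is at most

$$\sum_{r\ge1}2(1+|\mathcal N_r|)\exp(-\tau^2mr/200)\le e^{-bN}/2 .$$

Now take any $(D,H)\in\mathcal A_r$. The matrix $r^{1/2}\Gamma/(Cs)$ belongs to the class in Lemma 4. For $s\ge1$ this holds because $r\le2s^2$ and $\|\Gamma\|\le C$. For $s<1$ it holds because $r=1$ and $\|\Gamma\|\le\|\Gamma\|_F\le Cs$. Outside the failure event, homogeneity therefore gives, at the nearest net point,

$$|\Lambda\{\Gamma,Q(D_0,H_0)\}|\le C\tau s^2,\qquad\frac1m\sum_i|\Gamma y_i|^2\le Cs^2 .$$

By the second bound, replacing $Q(D_0,H_0)$ by $Q(D,H)$ changes $\Lambda$ by at most $C\tau s^2$. Take $\tau=\delta/C$. ∎

Condition (5) does not exclude a few very large or very small eigenvalues of $S(X')$. The next lemma shows that clipping makes them harmless.

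**Lemma 6.** *Let $(V,X)$ be $\delta$-regular and $\|W^{-1}-I\|\le\delta$, where $\delta\le c$. Let $V_+$ be the matrix (1) formed from $X$ and $W$. For $U\in\Theta(2\kappa)$, let $U_+$ be the clipped matrix (1) formed from $X'$ and $W$. Put $\Delta^\sharp={\rm clip}(V+G)-V$. Then*

$$\|V_+-V\|\le C\delta,\qquad\|U_+-V_+-\Delta^\sharp\|_F\le C\delta^{1/2}s .$$

*Proof.* The first bound is immediate. It also settles the case $s=0$, in which $X'=X$. Assume $s>0$, and put

$$Y_0=S(X)^{1/2},\qquad Y=\{S(X)+G\}^{1/2},\qquad Y'=S(X')^{1/2}.$$

By (4), $Y_0$ and $Y$ have eigenvalues in $[c,C]$, and $\|Y-Y_0\|_F\le Cs$.

Let $Z=Y'-Y$, with eigenvalues $z_j$ and orthonormal eigenvectors $u_j$. Then

$$u_j^T(Y'^2-Y^2)u_j=z_j\,u_j^T(Y'+Y)u_j,\qquad u_j^T(Y'+Y)u_j\ge\max(c,|z_j|).$$

Obtain $H$ from $Z$ by truncating its eigenvalues to $[-1,1]$. It follows that $\langle H,Y'^2-Y^2\rangle\ge c\|Z\|_F^2$. If $Z\ne0$, apply (5) to $\min(1,s/\|Z\|_F)H$ to get

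$$c\min(\|Z\|_F^2,\ s\|Z\|_F)\le\delta s^2 .$$

For small $\delta$ this forces $\|Z\|_F\le C\delta^{1/2}s$. By (F4), applied to $W^{-1/2}Y'$ and $W^{-1/2}Y$,

$$\|U_+-{\rm clip}(YW^{-1}Y)\|_F\le C\delta^{1/2}s .$$

Moreover,

$$YW^{-1}Y-V_+-G=Y(W^{-1}-I)Y-Y_0(W^{-1}-I)Y_0$$

has Frobenius norm at most $C\delta s$. Hence $\|U_+-{\rm clip}(V_++G)\|_F\le C\delta^{1/2}s$.

It remains to change the base point from $V_+$ to $V$. Write $\mathcal R(A)=A-{\rm clip}(A)$, and put

$$A_0=\mathcal R(V_++G)-\mathcal R(V+G)=\Delta^\sharp-\{{\rm clip}(V_++G)-V_+\}.$$

The eigenvalues of $V$ and $V_+$ lie inside the clipping interval, at distance at least $1/(4\kappa)$ from its ends. By the Hoffman–Wielandt inequality, adding $G$ moves at most $16\kappa^2\|G\|_F^2$ of them outside it. Thus $A_0$ has rank at most $Cs^2$. Since the projection ${\rm clip}$ is firmly nonexpansive, so is $\mathcal R$, and

$$\|A_0\|_F^2\le\langle A_0,V_+-V\rangle\le({\rm rank}\,A_0)^{1/2}\|A_0\|_F\|V_+-V\| .$$

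Therefore $\|A_0\|_F\le C\delta s$. ∎

We measure the distance between the chains by

$$L(U,V)=\frac1m\sum_{i=1}^m{\rm KL}\{N(0,V_{O_i})\,\|\,N(0,U_{O_i})\}.$$

Pad submatrices with zeros, and write $V^u=V+u\Delta$. Differentiation gives

$$\nabla_UL=\frac1{2m}\sum_iU_{O_i}^{-1}\Delta_{O_i}U_{O_i}^{-1},\qquad L=\frac1{2m}\sum_i\int_0^1u\,{\rm tr}\big[\{(V^u_{O_i})^{-1}\Delta_{O_i}\}^2\big]\,du . \tag{6}$$

For $U,V\in\Theta(4\kappa)$, both $L$ and $\langle\nabla_UL,\Delta\rangle$ are comparable to $m^{-1}\sum_i\|\Delta_{O_i}\|_F^2$. By (A.2), this last quantity lies between $qs^2$ and $s^2$. Hence

$$cqs^2\le L\le Cs^2,\qquad\langle\nabla_UL,\Delta\rangle\ge cL,\qquad\|\nabla_UL\|_F\le Cs . \tag{7}$$

The population step contracts $L$, by the usual majorization argument for EM.

**Lemma 7.** *For $V\in\Theta(\kappa)$ and $U\in\Theta(2\kappa)$, we have $L(V+\Delta^\sharp,V)\le(1-cq)L(U,V)$.*

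*Proof.* Let $\lambda_i$ be the law of $(I+J_i)x$ for $x\sim N(0,V)$, and define

$$\Phi(A)=\frac1m\sum_i{\rm KL}\{\lambda_i\,\|\,N(0,A)\}=\tfrac12\log\det A+\tfrac12{\rm tr}\{A^{-1}(V+G)\}+\text{const}.$$

Under $\lambda_i$, the observed block is $N(0,V_{O_i})$, and the missing block has its conditional law under $U$. The chain rule gives $\Phi(A)\ge L(A,V)$ for all positive definite $A$, with equality at $A=U$. In particular, $\nabla\Phi(U)=\nabla_UL$.

As a function of $A^{-1}$, $\Phi$ is convex with gradient $(V+G-A)/2$. At $A={\rm clip}(V+G)$, this gradient is positive only on eigenvectors where $A^{-1}$ is at its lower bound, and negative only where it is at its upper bound. So ${\rm clip}(V+G)$ minimizes $\Phi$ over $\Theta(2\kappa)$.

By (4), the Hessian of $\Phi$ in $A$ is at most $C$ on that set. For $u\in[0,1]$, (7) now gives

$$L(V+\Delta^\sharp,V)\le\Phi(U-u\Delta)\le(1-cu+Cu^2/q)\,L(U,V).$$

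Take $u$ to be a small multiple of $q$. ∎

*Proof of Theorem 1. Part (i).* Consider one step under the conditions of Lemma 6. We have $\|\Delta^\sharp\|_F\le\|G\|_F\le Cs$, and

$$V_++u\Delta^\sharp\succeq(1-C\delta)(V+u\Delta^\sharp)\qquad(0\le u\le1).$$

The integral in (6) therefore gives $L(V_++\Delta^\sharp,V_+)\le(1+C\delta)L(V+\Delta^\sharp,V)$. By Lemma 6 and the gradient bound in (7), replacing $V_++\Delta^\sharp$ by $U_+$ adds at most $C\delta^{1/2}s^2$. Together with Lemma 7, this yields

$$L(U_+,V_+)\le(1-cq+C\delta+C\delta^{1/2}/q)L(U,V)\le(1-cq/2)L(U,V), \tag{8}$$

when $\delta$ is a sufficiently small multiple of $q^4$. Fix such a $\delta$, and take $K\ge1/q$.

Since $n=N$, we have $X_k=\tilde X_k$. Let $\mathcal B$ be the set of pairs that are not $\delta$-regular. Let $\mathcal E$ be the event that $(V_{k-1},X_k)\notin\mathcal B$ for $1\le k\le t$ and $\|W_k^{-1}-I\|\le\delta$ for $1\le k<t$. This event does not depend on $U_0$.

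Write $s_k=\|U_k-V_k\|_F$. On $\mathcal E$, we have $L(U_0,V_0)\le Cp$, so (7) and (8) give

$$s_k^2\le C(p/q)e^{-cqk}\qquad(0\le k<t). \tag{9}$$

Also on $\mathcal E$,

$$\|X_t'-X_t\|_F\le Cs_{t-1}\|X_t\|_F\le Cs_{t-1}(Np)^{1/2}, \tag{10}$$

because $\|X_t\|_F^2\le m\,{\rm tr}\,S(X_t)$ and $m\le2N$. Both $p$ and $1/q$ are at most $N$. Lemma 3 and (F1) therefore show that, for every data set,

$$d_t\le CN^2e^{-cqt}+(t+1)\pi(\mathcal B)+te^{-bN}. \tag{11}$$

By Lemmas 1 and 5, $E\{\pi(\mathcal B)\}\le\omega$. This proves part (i).

*Part (ii).* The identity $\nabla\Phi(U)=\nabla_UL$ and (6) give

$$G=\Delta-\frac1m\sum_iU\big(U_{O_i}^{-1}\Delta_{O_i}U_{O_i}^{-1}\big)U .$$

Replacing $U$ by $V$ in the sum, with $\Delta$ fixed, changes it by at most $Cs^2$ in Frobenius norm. In terms of $\tilde\Delta=V^{-1/2}\Delta V^{-1/2}$, the resulting linear map is

$$\tilde\Delta\mapsto\tilde\Delta-\frac1m\sum_i\Pi_i\tilde\Delta\Pi_i,\qquad\Pi_i=V^{1/2}V_{O_i}^{-1}V^{1/2}.$$

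Each $\Pi_i$ is an orthogonal projection, so this map is self-adjoint with spectrum in $[0,f]$.

If $s\le c\eta$, then $\Delta^\sharp=G$. If also $\delta\le c\eta^2$, Lemma 6 gives

$$\|V_+^{-1/2}(U_+-V_+)V_+^{-1/2}\|_F\le(f+\eta)\|\tilde\Delta\|_F .$$

By (9), on $\mathcal E$ we have $s_k\le c\eta$ for $t_0\le k<t$, where $t_0=\lceil Cq^{-1}\log\{Cp/(q\eta)\}\rceil$. Hence $s_{t-1}\le C\eta^{-t_0-1}(f+\eta)^t$ for $t>t_0$.

For large $K$ we have $CN\eta^{-t_0-1}\le N^K$. Then (10) and Lemma 3 prove the claim for $t>t_0$, as in part (i). For $t\le t_0$, the asserted bound is at least 1. ∎

### A.4. Proof of Corollary 1

By (11), it suffices to show that $E_{\Sigma_0}\{\pi(\mathcal B)\}\le Ce^{-bN}$ for some $b>0$.

Let $\hat\Sigma_{jk}$ be the average of $x_{ij}x_{ik}$ over the rows in which both entries are observed. For symmetric $H$ with $\|H\|_F=1$, we can write $\langle H,\hat\Sigma\rangle=\sum_ix_i^TH_ix_i$ with $\|H_i\|_F\le1/(qN)$. Apply (F2) on a $1/2$-net of these $H$, which has size at most $5^{p^2}$. For every positive definite $\Sigma$, this gives

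$${\rm pr}_\Sigma\{\|\hat\Sigma-\Sigma\|_F>\|\Sigma\|/(3\kappa^2)\}\le e^{-bN}.$$

Let $\mathcal F=\{\hat\Sigma\in\Theta(2\kappa/3)\}$. Outside the exceptional event above, $\mathcal F$ implies $\Sigma\in\Theta(\kappa)$, and $\Sigma\in\Theta(\kappa/2)$ implies $\mathcal F$. Hence ${\rm pr}_{\Sigma_0}(\mathcal F^c)\le e^{-bN}$. Under the prior model, Lemmas 1 and 5 give $E\{1_{\mathcal F}\,\pi(\mathcal B)\}\le2e^{-bN}$.

We now change measure. The prior density of $\Omega=\Sigma^{-1}$ is

$$(\nu/2)^{\nu p/2}\,\Gamma_p(\nu/2)^{-1}(\det\Omega)^{(\nu-p-1)/2}\exp\{-\nu\,{\rm tr}(\Omega)/2\},$$

where $\Gamma_p$ is the multivariate gamma function. On $\Theta(\kappa)$ it is at least $\exp\{-Cp^2\log(2p)\}$. The ball $\|\Omega-\Sigma_0^{-1}\|_F\le1/(\kappa N^2)$ therefore has prior mass at least $\exp\{-Cp^2\log(2N)\}$.

Under $\Sigma_0$, the event $\|X\|_F^2\le\kappa Np$ fails with probability at most $e^{-cN}$. When it holds, the complete-data likelihood throughout that ball is at least $c$ times its value at $\Sigma_0$. Consequently,

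$$E_{\Sigma_0}\{\pi(\mathcal B)\}\le e^{-bN}+e^{-cN}+2\exp\{Cp^2\log(2N)-bN\}.$$

Take $K$ large and decr $b$. ∎

### A.5. Proof of Theorem 2

Let $I_j$ be the set of rows in which variable $j$ is missing, and let $e_i=R_ix_i$. For a small $\tau$, to be fixed in terms of $\kappa$, call $(V,X)$ *light* if $V\in\Theta(\kappa)$ and

$$\Big\|\sum_{i\in I_j}x_ix_i^T\Big\|+\Big\|\sum_{i\in I_j}e_ie_i^T\Big\|\le\tau N\qquad(j=1,\ldots,p).$$

We first show that $(\Sigma,X)$ is light except with probability $\omega$. Given $\Sigma\in\Theta(\kappa)$, apply the second part of (F1), with $u^2=c\tau N$, to every set of at most $\varepsilon N$ rows of $X$. There are at most $\exp\{\varepsilon N\log(e/\varepsilon)\}$ such sets. For small $\varepsilon$ and large $K$, all their Gram matrices have norm at most $\tau N/2$, except with exponentially small probability. This holds however the pattern depends on $X$.

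By (A.3), given $(\Sigma,\mathcal D)$ the $e_i$ are independent centred normal vectors with covariances at most $\kappa I$. When every $|I_j|\le\varepsilon N$, applying (F1) to the $p$ sets $I_j$ bounds the second sums in the same way. This proves the claim, and Lemma 1 transfers it to each pair $(V_{t-1},\tilde X_t)$.

Let $D_j$ denote the $j$th column of $D$. For a light pair and any $U\in\Theta(2\kappa)$, Lemma 2 gives

$$\sum_i|J_ix_i|^2\le C\sum_{j=1}^p\sum_{i\in I_j}\{(D_j^Tx_i)^2+(D_j^Te_i)^2\}\le C\tau N\|U-V\|_F^2 . \tag{12}$$

Put $h_t=\|X_t'-X_t\|_F$. We have $S(X)=Y^TY$, where $Y$ stacks $m^{-1/2}\Psi^{1/2}$ on $m^{-1/2}X$. If $V_t\in\Theta(\kappa)$ and $\|W_t^{-1}-I\|\le1/2$, then $V_t={\rm clip}(V_t)$, and two applications of (F4) yield

$$\|U_t-V_t\|_F^2\le C\|S(X_t')^{1/2}-S(X_t)^{1/2}\|_F^2\le Ch_t^2/N . \tag{13}$$

Let $\chi_t$ indicate that $(V_{k-1},\tilde X_k)$ is light for $1\le k\le t$ and that $\|W_k^{-1}-I\|\le1/2$ for $1\le k<t$. Fix $\tau$ so small that, when $\chi_t=1$ and $t\ge2$, (12) and (13) bound the total squared discrepancy of a full new imputation by $h_{t-1}^2/2$.

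The batch $B_t$ is independent of the past and of $\tilde X_t$, and it contains each row with probability $n/N$. Hence

$$E(\chi_th_t^2\mid\mathcal D)\le\Big(1-\frac n{2N}\Big)E(\chi_{t-1}h_{t-1}^2\mid\mathcal D)\qquad(t\ge2).$$

By (12), $\chi_1h_1^2\le CNp$ for every $U_0$. Therefore $E(\chi_th_t\mid\mathcal D)\le CN\exp\{-nt/(4N)\}$.

Apply Lemma 3 with $\mathcal E=\{\chi_t=1,\ S(X_t)\in\Theta(2\kappa)\}$, which does not depend on $U_0$. Its second requirement holds whenever $V_t\in\Theta(\kappa)$ and $\|W_t^{-1}-I\|\le1/2$. Thus ${\rm pr}(\mathcal E^c)\le Ct\omega$, and averaging (3) over the data completes the proof. ∎

### A.6. Proof of Theorem 3

We prove a weak Poincaré inequality for $P_N$ and transfer it to $P_n$; see Andrieu et al. (2022) for this method of comparison. We may assume $a\le1$, $b\le1$ and $\omega<1$.

Given a batch $B$, the transition operator maps $g$ to $E_\pi\{E_\pi(g\mid\Sigma,X_{-B})\mid X\}$. Therefore $P_n$ is self-adjoint with spectrum in $[0,1]$, and its Dirichlet form is

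$$\mathcal G_n(g)=\langle g,(I-P_n)g\rangle_\pi=E_BE_\pi\{{\rm var}_\pi(g\mid\Sigma,X_{-B})\}.$$

Given $\Sigma$, the rows are independent. In the corresponding Hoeffding decomposition of $g$, this conditional variance collects the components whose index sets meet $B$. Every nonempty set meets $B$ with probability at least $n/N$. Hence

$$\mathcal G_n(g)\ge(n/N)\,\mathcal G_N(g). \tag{14}$$

The clipped and unclipped chains agree until a covariance draw leaves $\Theta(2\kappa)$. With $d_t$ computed for $n=N$, stationarity therefore gives

$$\beta_t:=\int d_{\rm TV}\{P_N^{t+1}(X,\cdot),\pi\}\,\pi(dX)\le d_t+(t+1)\,\pi\{\Sigma\notin\Theta(\kappa)\}.$$

Thus $E(\beta_t)\le CN^2e^{-at}+Ct\omega$. Take $t=\lceil a^{-1}\log(1/\omega)\rceil\le CN^2$, and put $\zeta=2e^{a(t+1)/2}\beta_t$. Then $E(\zeta)\le CN^2\omega^{1/2}$.

If $|g|\le1$, its stationary autocovariance under $P_N$ at lag $t+1$ is at most $2\beta_t$. The spectral measure of $g-\pi(g)$ therefore gives mass at most $\zeta$ to $(e^{-a/2},1]$. Since $1-e^{-a/2}\ge a/4$, (14) implies

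$$\mathcal G_n(g)\ge\frac{an}{4N}\{{\rm var}_\pi(g)-\zeta\}.$$

Also $P_n^2\preceq P_n$, so ${\rm var}_\pi(P_ng)\le{\rm var}_\pi(g)-\mathcal G_n(g)$. Apply these two inequalities successively to $g,P_ng,P_n^2g,\ldots$, all of which are bounded by 1. This proves the theorem. ∎
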